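# A GRADIENT METHOD IN HILBERT SPACE WITHOUT COERCIVITY: EXACT RATES AND A SHARP STOPPING CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

El-Attar's convergence theorem for steepest descent with a finite dimensional Galerkin correction is extended to bounded selfadjoint operators that are positive but need not be bounded below. The method converges for every solvable equation, and the solutions for which the error is $O(k^{-\nu})$ are characterized. The correction preserves this order wherever plain steepest descent has it if and only if the correction subspace itself has smoothness $\nu$. For data with error at most $\varepsilon$, stopping at residual $c\varepsilon$ gives convergence as $\varepsilon\to0$ whenever $c>\sqrt2$. If the operator is not bounded below, every $c<\sqrt2$ fails for some solution.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space. We study the equation

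$$Ax=f \tag{1}$$

for a bounded selfadjoint operator $A$ about which we assume only that

$$(Ax,x)>0\qquad\text{for all } x\ne0. \tag{2}$$

Let $\gamma\ge0$ and $\delta$ be the ends of the spectrum of $A$. El-Attar [1] combined each steepest descent step with a correction from a fixed subspace $H_n$ of dimension $n$. His theorem assumes $\gamma>0$ and gives

$$\|x^*-x_k\|\le\frac{q^k}{\sqrt{\gamma\sigma}}\,\|f-Ax_0\|,\qquad q=\frac{\eta-\sigma}{\eta+\sigma}, \tag{3}$$

where $x^*$ is the solution and $\sigma,\eta\in[\gamma,\delta]$ are the spectral bounds of a reduced operator $W$. (The constant is printed in [1] as $1/\sqrt{\gamma\delta}$; the argument there yields the one in (3).) The same reduction underlies deflated conjugate gradients [2,3], and Kahl and Rittich [4] estimate $\eta/\sigma$ for general subspaces. These results say nothing when $\gamma=0$. That is the case for integral equations of the first kind, including the first example of [1].

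For $\gamma=0$ and no correction, convergence of methods of steepest descent type is classical [5], and power rates are studied in [6,7]. Converse theorems in terms of spectral projectors are known for linear regularization methods [8]. Subspace corrections for discrete ill-posed problems appear in [9,10], and [10] argues against iterating with the projected operator. The closest work is that of Ramlau, Soodhalter and Hutterer [11]. They show that a regularization method remains one when combined with a subspace projection, and apply this to steepest descent for the normal equations. We know of no earlier result that determines the rate of the corrected method from the smoothness of $x^*$ and $H_n$ relative to $A$.

For inexact data, the residuals of the method obey the same recursion as those of the minimal error method. The usual analysis of that method stops at $c$ times the noise level with $c>2$ [12]. For its conjugate gradient counterpart, this stopping rule can fail [13].

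In this paper, we remove the hypothesis $\gamma>0$. Theorem 1 proves convergence, with an estimate that retains the factor $q^k$ and remains useful when $q=1$. Theorem 2, the main result, gives necessary and sufficient conditions for each power rate. For rates $k^{-\nu}$ with $\nu<1$, and for larger $\nu$ when $H_n$ is smooth enough, it also determines the error vector up to $o(k^{-\nu})$. Theorem 3 treats inexact data and shows that, when $\gamma=0$, the critical stopping constant is $\sqrt2$ for every $A$ and $H_n$.

## 2. THE CORRECTED GRADIENT METHOD

Let $H_n\ne H$ be spanned by linearly independent elements $\phi_1,\dots,\phi_n$. Let $P$ be the orthogonal projector onto $H_n$, and put $Q=I-P$ and $H'=H\ominus H_n$. Define

$$G=(PA|_{H_n})^{-1}P,\qquad Z=I-GA,\qquad \zeta=\|Z\|.$$

The operator $G$ exists by (2). It is selfadjoint and has finite rank. With $r_k=f-Ax_k$, the algorithm of [1] is

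$$x_0=Gf,\qquad x_k=x_{k-1}+\tau_kZr_{k-1},\qquad \tau_k=\frac{(r_{k-1},r_{k-1})}{(Ar_{k-1},Zr_{k-1})}. \tag{4}$$

For $n=0$ it is plain steepest descent started at zero.

We first check that the reduction in [1] survives under (2). The definitions give

$$ZQ=Z,\quad QZ=Q,\quad AZ=Z^*A,\quad PZ^*=0,\quad Z^*Q=Q. \tag{5}$$

Hence $\|v\|\le\|Zv\|\le\zeta\|v\|$ on $H'$. The operator $W=AZ|_{H'}$ acts in $H'$ and is selfadjoint. It is positive, because $(Wv,v)=(AZv,Zv)$. Let $\sigma\ge0$ and $\eta$ be the ends of its spectrum. The identity

$$(Ax,x)=(WQx,Qx)+(Ah,h),\qquad h=x-ZQx\in H_n,$$

shows that $\eta\le\delta$, and that $\sigma>0$ implies $\gamma>0$. Since $G$ vanishes on $H'$, we also have

$$Ay\in H'\ \Longrightarrow\ y=ZQy,\quad Ay=WQy. \tag{6}$$

For any $f\in H$, the residuals lie in $H'$ and are those of steepest descent for $W$:

$$r_0=Z^*f,\qquad r_k=(I-\tau_kW)r_{k-1},\qquad \tau_k=\frac{\|r_{k-1}\|^2}{(Wr_{k-1},r_{k-1})}\ge\frac1\eta. \tag{7}$$

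If $r_{k-1}=0$, we set $\tau_k=1/\eta$. Put

$$T_k=\sum_{j=1}^k\tau_j,\qquad p_k(s)=\prod_{j=1}^k(1-\tau_js),\qquad g_k(s)=\frac{1-p_k(s)}s.$$

Then

$$x_k=Gf+Zv_k,\qquad v_k=g_k(W)r_0,\qquad r_k=r_0-Wv_k. \tag{8}$$

For $s\ge0$,

$$|p_k(s)|\le e^{sT_k},\qquad\text{and}\qquad 1-sT_k\le p_k(s)\le1\ \text{ if } sT_k\le1. \tag{9}$$

If $f=Ax^*$ and $v^*=Qx^*$, then

$$x^*=Gf+Zv^*,\qquad r_0=Wv^*,\qquad x^*-x_k=Zp_k(W)v^*. \tag{10}$$

## 3. RATE OF CONVERGENCE

For a bounded selfadjoint operator $B$ satisfying (2), let $E^B_\lambda$ be its spectral projector for $[0,\lambda]$. It tends strongly to zero as $\lambda\to0$. We write $E_\lambda=E^W_\lambda$. For $\nu\ge0$, the elements of smoothness $\nu$ form the space

$$X_\nu(B)=\Big\{x:\ \sup_{\lambda>0}\lambda^{-\nu}\|E^B_\lambda x\|<\infty\Big\}.$$

These spaces are dense and decrease with $\nu$, and $X_0(B)$ is the whole space. The range of $B^\nu$ lies in $X_\nu(B)$. We use two standard facts:

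$$x\in X_\nu(B)\iff\|e^{-tB}x\|=O(t^{-\nu})\quad(t\to\infty), \tag{11}$$

$$X_{\nu+1}(B)=BX_\nu(B)\quad(\nu>0). \tag{12}$$

The first follows from $\|E^B_{1/t}x\|\le e\|e^{-tB}x\|$ and

$$\|e^{-tB}x\|^2=2t\int_0^\infty e^{-2t\lambda}\|E^B_\lambda x\|^2\,d\lambda. \tag{13}$$

The second follows by summing over dyadic spectral intervals.

The first two lemmas concern the recursion (7), and hold for any bounded selfadjoint positive $W$. Lemma 1 is an estimate of the classical kind [5,6], which we need in terms of $T_k$. The monotonicity in Lemma 2 is due to Akaike [14].

**Lemma 1:** Let $r_0=Wy_0$ or $r_0=W^{1/2}y_0$, and put $y_k=p_k(W)y_0$. Then $y_k\to0$. If $\nu\ge0$ and $\|E_\lambda y_0\|\le b\lambda^\nu$ for all $\lambda>0$, then $\|y_k\|\le C_\nu bT_k^{-\nu}$ for $k\ge1$, where $C_\nu$ depends only on $\nu$.

**Proof:** In both cases

$$\|y_k\|^2\le\|y_{k-1}\|^2-\tau_k(Wy_{k-1},y_{k-1}).$$

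In the second case, expanding the square gives equality. In the first, we expand and use the Cauchy–Schwarz inequality $\|r_{k-1}\|^4\le(Wr_{k-1},r_{k-1})(Wy_{k-1},y_{k-1})$.

Since $(Wy,y)\ge\lambda(\|y\|^2-\|E_\lambda y\|^2)$, we obtain

$$\|y_k\|^2\le(1-\tau_k\lambda)\|y_{k-1}\|^2+\tau_k\lambda\|E_\lambda y_{k-1}\|^2.$$

Fix $M\ge1$ and choose $\lambda$ so that $1-\tau_k\lambda=(T_{k-1}/T_k)^M$. Bernoulli's inequality gives $\lambda\le M/T_k$. By (9), $\|E_\lambda y_{k-1}\|\le e^M\|E_{M/T_k}y_0\|$. Multiplying by $T_k^M$ and summing, we find

$$T_k^M\|y_k\|^2\le Me^{2M}\sum_{j=1}^k\tau_jT_j^{M-1}\|E_{M/T_j}y_0\|^2.$$

Since $T_k\to\infty$, the choice $M=1$ proves convergence. The choice $M=2\nu+1$ proves the estimate. ∎

For $r\ne0$, let $D(r)=\min_{s\in\mathbb R}\|(W-s)r\|^2/\|r\|^2$. This is the variance of the normalized spectral measure of $r$.

**Lemma 2:** If $r_0\ne0$ and $D(r_0)>0$, then no $r_k$ vanishes and $D(r_k)$ is nondecreasing. For every $r_0$, the number $\bar\tau=\sup_k\tau_k$ is finite, so that

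$$k/\eta\le T_k\le\bar\tau k. \tag{14}$$

**Proof:** Suppose $D(r_{k-1})>0$. The vector $r_k=-\tau_k(W-\tau_k^{-1})r_{k-1}$ is nonzero and orthogonal to $r_{k-1}$. Therefore

$$\sqrt{D(r_{k-1})}=\frac{|(Wr_{k-1},r_k)|}{\|r_{k-1}\|\|r_k\|}=\frac{|(r_{k-1},(W-\tau_{k+1}^{-1})r_k)|}{\|r_{k-1}\|\|r_k\|}\le\sqrt{D(r_k)}.$$

Also $D(r_{k-1})\le\|Wr_{k-1}\|^2/\|r_{k-1}\|^2\le\eta/\tau_k$, whence $\tau_k\le\eta/D(r_0)$. If $r_0=0$ or $D(r_0)=0$, then $r_1=0$ and the steps are bounded by our convention. ∎

The next lemma relates $W$ to the original operator.

**Lemma 3:** Let $H_n\subset X_\mu(A)$ with $\mu\ge0$, and let $0<\nu<\mu+1$. Then $X_\nu(W)=X_\nu(A)\cap H'$. For every $v$ in this space,

$$\|Ze^{-tW}v-e^{-tA}v\|=o(t^{-\nu})\qquad(t\to\infty). \tag{15}$$

**Proof:** Let $v\in H'$. Put $u(t)=e^{-tW}v$ and $h(t)=GAu(t)\in H_n$. Then $Zu=u-h$ and $u'=-Au+Ah$, so

$$u(t)-e^{-tA}v=\int_0^tAe^{-(t-s)A}h(s)\,ds.$$

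Let $R(t)=Zu(t)-e^{-tA}v$. Integration by parts on $[t/2,t]$ gives

$$R(t)=\int_0^{t/2}Ae^{-(t-s)A}h(s)\,ds-e^{-tA/2}h(t/2)-\int_{t/2}^te^{-(t-s)A}h'(s)\,ds. \tag{16}$$

The function $\beta(s)=\|GAe^{-sW/3}\|$ decreases to zero, because $GA$ has finite rank and the selfadjoint contractions $e^{-sW}$ tend strongly to zero. Splitting $e^{-sW}$ into three equal factors and using $\|We^{-tW}\|\le1/t$, we get

$$\|h(s)\|\le\beta(s)\|u(s/3)\|,\qquad \|h'(s)\|\le\frac3s\,\beta(s)\|u(s/3)\|.$$

Since $H_n$ is finite dimensional, (11) gives

$$\|Ae^{-tA}\phi\|\le\frac2t\|e^{-tA/2}\phi\|\le Ct^{-\mu-1}\|\phi\|\qquad(\phi\in H_n).$$

Put $U(t)=\max_{0\le s\le t}(1+s)^\nu\|u(s)\|$. Inserting these bounds in (16), we obtain for $t\ge1$

$$t^\nu\|R(t)\|\le C\,U(t)\Big[t^{\nu-\mu-1}\int_0^t\beta(s)(1+s)^{-\nu}ds+\beta(t/2)\Big].$$

The bracket tends to zero. Indeed, a fixed interval $[0,s_0]$ contributes $O(t^{\nu-\mu-1})=o(1)$ to its first term. The rest of that term is at most

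$$\beta(s_0)\,t^{\nu-\mu-1}\int_0^t(1+s)^{\mu-\nu}ds\le C\beta(s_0),$$

and $s_0$ is arbitrary. Thus

$$t^\nu\|R(t)\|\le o(1)\,U(t). \tag{17}$$

If $v\in X_\nu(W)$, then $U$ is bounded by (11). Hence (15) holds, and $v\in X_\nu(A)$ by (11) again.

Conversely, let $v\in X_\nu(A)$. We have $\|u(t)\|\le\|Zu(t)\|\le\|e^{-tA}v\|+\|R(t)\|$. By (17), $(1+t)^\nu\|u(t)\|\le C+U(t)/2$ for large $t$, and so for all $t\ge0$ after enlarging $C$. Taking the maximum over $[0,t]$ gives $U(t)\le2C$. Hence $v\in X_\nu(W)$. ∎

**Theorem 1:** Let $A$ be bounded and selfadjoint and satisfy (2), and let $f=Ax^*$. Then the method (4) converges to $x^*$. If $\nu\ge0$ and $\|E_\lambda Qx^*\|\le b\lambda^\nu$ for all $\lambda>0$, then

$$\|x^*-x_k\|\le C_\nu\,\zeta\,b\,\Big(\sigma+\frac\eta k\Big)^{\nu}q^k,\qquad k\ge1, \tag{18}$$

where $q=(\eta-\sigma)/(\eta+\sigma)$ and $C_\nu$ depends only on $\nu$. If $Qx^*=A^\nu w$ with $0\le\nu\le1$, one may take $b=\zeta^{1-\nu}\|w\|$.

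**Proof:** Put $y_k=p_k(W)v^*$. Convergence follows from (10) and Lemma 1.

For any integer $l\ge1$ with $2l\sigma\le\eta$, we have $q^l\ge\big(\frac{2l-1}{2l+1}\big)^l\ge\frac13$. If $2k\sigma\le\eta$, then (18) follows from this inequality, Lemma 1 and $T_k\ge k/\eta$.

Otherwise, let $l=\lfloor\eta/(2\sigma)\rfloor<k$. We claim that $\|W^{1/2}y_l\|\le C_\nu b\sigma^{\nu+1/2}$. For $l=0$ this holds because $\eta<2\sigma$. For $l\ge1$ it follows from Lemma 1, applied to $W^{1/2}v^*$ with exponent $\nu+\frac12$, because $\eta/l\le4\sigma$. By Kantorovich's estimate [15], each steepest descent step multiplies $\|W^{1/2}y_j\|$ by at most $q$. Hence

$$\sigma^{1/2}\|y_k\|\le q^{k-l}\|W^{1/2}y_l\|\le3q^k\|W^{1/2}y_l\|,$$

which proves (18).

Finally, let $v^*=A^\nu w$ and $g=E_\lambda v^*$. Hölder's inequality for the spectral measure of $A$ gives

$$\|g\|^2=(v^*,Zg)\le\|w\|\,\|Zg\|^{1-\nu}\|AZg\|^\nu\le\|w\|\,\zeta^{1-\nu}\lambda^\nu\|g\|.\qquad∎$$

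The dependence of (18) on $k,\sigma,\eta$ is sharp. Let $\sigma<\eta$ and $n=0$, and let $A$ have unit eigenvectors $u_1,u_2$ with eigenvalues $\lambda=\max(\sigma,\eta/(2k))$ and $\eta$. For $x^*=u_1+(\lambda/\eta)u_2$ we may take $b=\sqrt2\lambda^{-\nu}$. Every step equals $2/(\lambda+\eta)$, so $\|x^*-x_k\|\ge q^k/3$, while $\sigma+\eta/k\le3\lambda$.

We say that the method has *order $\nu$ at $x^*$* if $\|x^*-x_k\|=O(k^{-\nu})$ for $f=Ax^*$.

**Theorem 2:** Let $A$ be bounded and selfadjoint and satisfy (2), and let $\nu>0$.

(a) The method has order $\nu$ at $x^*$ if and only if $Qx^*\in X_\nu(W)$.

(b) Suppose that $H_n\subset X_\mu(A)$ for some $\mu\ge0$ with $\nu<\mu+1$; this is automatic if $\nu<1$. Then the method has order $\nu$ at $x^*$ if and only if $Qx^*\in X_\nu(A)$. In that case

$$x^*-x_k=e^{-T_kA}Qx^*+o(k^{-\nu}). \tag{19}$$

(c) The method has order $\nu+1$ at $x^*$ if and only if $Qx^*=Ay$ for some $y$ at which it has order $\nu$.

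(d) The method has order $\nu$ at every $x^*\in X_\nu(A)$ if and only if $H_n\subset X_\nu(A)$.

**Proof:** (a) Sufficiency is contained in Theorem 1. Conversely, (9), (10) and (14) give

$$\|x^*-x_k\|\ge\|p_k(W)v^*\|\ge\tfrac12\|E_{1/(2\bar\tau k)}v^*\|.$$

Since $\|E_\lambda v^*\|$ is monotone in $\lambda$, order $\nu$ implies $v^*\in X_\nu(W)$.

(b) The equivalence follows from (a) and Lemma 3. By (10), (14) and (15), formula (19) will follow once we show that

$$d_k=p_k(W)v^*-e^{-T_kW}v^*=o(T_k^{-\nu}).$$

Fix $L>0$ and put $\lambda=L/T_k$. For large $k$ we have $\lambda\bar\tau\le1$. Comparing the two products factor by factor, we then get

$$|p_k(s)-e^{-T_ks}|\le\sum_{j\le k}\tau_j^2s^2\le\bar\tau L^2/T_k\qquad(0\le s\le\lambda).$$

Hence $\|E_\lambda d_k\|=O(T_k^{-\nu-1})$. Next, $W^{1/2}v^*\in X_{\nu+1/2}(W)$, so Lemma 1 and (11) give

$$\|(I-E_\lambda)d_k\|\le\lambda^{-1/2}\|W^{1/2}d_k\|\le CL^{-1/2}T_k^{-\nu},$$

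with $C$ independent of $L$. Let $k\to\infty$ and then $L\to\infty$.

(c) By (a) and (12), order $\nu+1$ means that $Qx^*=Ww$ with $w\in X_\nu(W)$. Given such a $w$, take $y=Zw$; then $Ay=Qx^*$ and $Qy=w$. Given $y$ as in the statement, take $w=Qy$ and use (6).

(d) If $H_n\subset X_\nu(A)$, then $Q$ maps $X_\nu(A)$ into itself, and (b) applies with $\mu=\nu$.

Conversely, assume order $\nu$ throughout $X_\nu(A)$. Suppose that $H_n\subset X_\mu(A)$ with $0\le\mu<\nu$, which is true for $\mu=0$. Put $\mu'=\min(\nu,\mu+\frac12)$. For $x^*\in X_\nu(A)$, part (b) gives $Qx^*\in X_{\mu'}(A)$, and so $Px^*\in X_{\mu'}(A)$. The subspace $X_\nu(A)$ is dense, so $P$ maps it onto the finite dimensional space $H_n$. Thus $H_n\subset X_{\mu'}(A)$. Finitely many repetitions reach $\nu$. ∎

Parts (b) and (c) decide every noninteger order in terms of $A$ and $Q$ alone, for arbitrary $H_n$. By (a) with $n=0$, plain steepest descent has order $\nu$ exactly on $X_\nu(A)$. Part (d) therefore says precisely when the correction never loses this order. No such restriction arises for $\gamma>0$, where the correction cannot increase the factor $q$.

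## 4. COMPUTATIONAL SCHEME

When $\gamma=0$, equation (1) is ill-posed, and the iteration must be stopped according to the accuracy of the data. Let $f=Ax^*$, and suppose that we know only $f^\varepsilon=f+\xi$ with $\|\xi\|\le\varepsilon$.

**Step 1.** Choose $\phi_1,\dots,\phi_n$. If $x^*$ is expected to lie in $X_\nu(A)$ and the $\phi_i$ do not, replace them by $A^m\phi_i$ with an integer $m\ge\nu$.

**Step 2.** Factor the matrix $\{(A\phi_i,\phi_j)\}$ and compute $x_0=Gf^\varepsilon$.

**Step 3.** Run (4) with $f^\varepsilon$ in place of $f$. Stop at the first $k$ for which

$$\|f^\varepsilon-Ax_k\|\le c\,\varepsilon. \tag{20}$$

The replacement in Step 1 secures the condition of Theorem 2(d), and it never increases $\eta$. To see this, let $Z_1,W_1$ belong to the subspace $AH_n$. Take $0\ne g\perp AH_n$ and put $y=Z_1g$. Then $Ay=W_1g\perp AH_n$, so $A^2y\in H'$. By (6), $A^2y=WQAy$, whence $(A^4y,y)\le\eta(A^3y,y)$. The ratios $(A^{j+1}y,y)/(A^jy,y)$ are nondecreasing by the Cauchy–Schwarz inequality. Therefore

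$$\|W_1g\|^2=(A^2y,y)\le\eta(Ay,y)=\eta(W_1g,g),$$

and $\|W_1\|\le\eta$.

The rest of this section holds for arbitrary $H_n$. The main task is to bound $T_k$ at the stopping index.

**Lemma 4:** Let $c_1,K,a>0$ and $c>\sqrt2\,c_1$. Suppose that, for some $\varepsilon,\alpha>0$, the residuals (7) satisfy

$$\|E_\alpha r_0\|\le c_1\varepsilon,\qquad \|E_\lambda r_0\|\le K\varepsilon(\lambda/\alpha)^a\quad(\lambda\ge\alpha),$$

and that $\|r_i\|>c\varepsilon$ for all $i<k$. Then $T_k\le C_*/\alpha$, where $C_*\ge1$ depends only on $c,c_1,K,a$.

**Proof:** We first show by induction that $\tau_i\le2/\alpha$ for $i\le k$. If the earlier steps obey this bound, then $|p_{i-1}|\le1$ on $[0,\alpha]$. Thus $\|E_\alpha r_{i-1}\|^2\le c_1^2\varepsilon^2<\|r_{i-1}\|^2/2$. This gives $(Wr_{i-1},r_{i-1})\ge\alpha\|r_{i-1}\|^2/2$, as required.

We may assume $T_k\ge1/\alpha$. Let $j\le k$ be the first index with $T_j\ge1/\alpha$, so that $T_j\le3/\alpha$. For $s>0$, define

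$$m_i(s)=s\big((W+s)^{-1}r_i,r_i\big).$$

We use the familiar invariance of the residual directions under a shift. The vectors $r_i/\prod_{l\le i}(1+\alpha\tau_l)$, $i\le j$, are the steepest descent residuals for $W+\alpha$, with steps $\tau_i/(1+\alpha\tau_i)\ge\tau_i/3$. The vector $y_0=(W+\alpha)^{-1/2}r_0$ satisfies

$$\|E_\lambda^{W+\alpha}y_0\|\le K\varepsilon\,\alpha^{-a-1/2}\lambda^a\qquad(\lambda>0),$$

the left side being zero for $\lambda<\alpha$. Lemma 1 for $W+\alpha$, together with $\prod_{l\le j}(1+\alpha\tau_l)\le e^3$, yields

$$m_j(\alpha)\le K_1\varepsilon^2,\qquad K_1=e^6\,9^aC_a^2K^2.$$

Fix $c_2$ with $c_1<c_2<c/\sqrt2$, and put $s=\alpha(c_2^2-c_1^2)/(2K_1)$. We have $s/(\lambda+s)\le1$ for $\lambda\le\alpha$, and $s/(\lambda+s)\le2s/(\lambda+\alpha)$ for $\lambda>\alpha$. Hence

$$m_j(s)\le\|E_\alpha r_j\|^2+\frac{2s}\alpha\,m_j(\alpha)\le c_2^2\varepsilon^2.$$

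Write $m_i=m_i(s)$. Expanding $r_i=(1+s\tau_i)r_{i-1}-\tau_i(W+s)r_{i-1}$ and using (7), we obtain the identity

$$m_i=m_{i-1}-s\tau_i\big(\|r_{i-1}\|^2-2m_{i-1}\big)-s^2\tau_i^2\big(\|r_{i-1}\|^2-m_{i-1}\big). \tag{21}$$

The last parenthesis is nonnegative. Induction on $i=j+1,\dots,k$ now gives

$$0\le m_i\le m_{i-1}-s\tau_i(c^2-2c_2^2)\varepsilon^2\le c_2^2\varepsilon^2.$$

Summing, we get $s(T_k-T_j)\le c_2^2/(c^2-2c_2^2)$, which proves the lemma. ∎

Let $\Delta(\varepsilon)$ be the supremum of $\|x^*-x_k\|$ at the stopping index, over all $\|\xi\|\le\varepsilon$. We set $\Delta(\varepsilon)=\infty$ if the iteration fails to stop for some such $\xi$.

**Theorem 3:** Let $A$ be bounded and selfadjoint and satisfy (2), and let $H_n$ be arbitrary.

(a) If $c>\sqrt2$, then $\Delta(\varepsilon)\to0$ as $\varepsilon\to0$, for every $x^*\in H$. For $\nu>0$, we have $\Delta(\varepsilon)=O(\varepsilon^{\nu/(\nu+1)})$ if and only if the method has order $\nu$ at $x^*$.

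(b) If $\gamma=0$ and $0<c<\sqrt2$, there is an $x^*$ at which the method has every order and yet $\Delta(\varepsilon)\to\infty$ as $\varepsilon\to0$.

**Proof:** By (7), (8) and (10), the iteration with inexact data satisfies

$$r_0=Wv^*+Z^*\xi,\qquad x^*-x_k=Z(v^*-v_k)-G\xi. \tag{22}$$

(a) Fix $\kappa>0$ with $c_1=1+2\kappa<c/\sqrt2$. Suppose that $\alpha,a>0$ satisfy

$$\|E_\alpha Z^*\|\le1+\kappa,\qquad \lambda\|E_\lambda v^*\|\le\kappa\varepsilon(\lambda/\alpha)^a\quad(\lambda\ge\alpha). \tag{23}$$

The first condition holds for all small $\alpha$, because $Z^*-Q$ has finite rank and $E_\alpha\to0$ strongly. Under (23), Lemma 4 applies with $K=\kappa+\zeta$. Since $T_k\ge k/\eta$, the iteration stops, and $T_k\le C_*/\alpha$ at the stopping index.

We now split the error spectrally, as in Nemirovskii's analysis of conjugate gradients (see [13]). Put $\lambda=\alpha/C_*$. On $[0,\lambda]$ we use

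$$v^*-v_k=p_k(W)v^*-g_k(W)Z^*\xi,$$

where $|p_k|\le1$ and $|g_k|\le1/\lambda$ by (9). On the rest of the spectrum we use $W(v^*-v_k)=r_k-Z^*\xi$ and (20). With (22), this gives

$$\Delta(\varepsilon)\le\zeta\|E_\alpha v^*\|+\zeta(c+2\zeta)C_*\frac\varepsilon\alpha+\|G\|\varepsilon. \tag{24}$$

For arbitrary $x^*$, take $a=2$ and $\alpha=L\varepsilon$ with $L$ fixed. The second condition in (23) becomes $\sup_{\lambda\ge\alpha}(\alpha/\lambda)\|E_\lambda v^*\|\le\kappa/L$. It holds for small $\varepsilon$, because this supremum is at most $\|E_{\sqrt\alpha}v^*\|+\sqrt\alpha\|v^*\|$. Hence $\limsup\Delta(\varepsilon)\le\zeta(c+2\zeta)C_*/L$. As $L$ is arbitrary, $\Delta(\varepsilon)\to0$.

If the method has order $\nu$ at $x^*$, then $\|E_\lambda v^*\|\le b\lambda^\nu$ for some $b>0$. Take $a=\nu+1$ and $\alpha=(\kappa\varepsilon/b)^{1/(\nu+1)}$. Then (23) holds for small $\varepsilon$, and (24) gives the stated rate.

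Conversely, assume that rate. Let $\lambda$ be small and suppose $\omega=\|E_\lambda v^*\|>0$. Take $\xi=-WE_\lambda v^*$ and $\varepsilon=\lambda\omega$. Then $E_\lambda r_0=0$, so $E_\lambda v_k=0$ for all $k$. Therefore

$$\omega\le\Delta(\varepsilon)\le C(\lambda\omega)^{\nu/(\nu+1)}.$$

Thus $\omega=O(\lambda^\nu)$, and Theorem 2(a) applies.

(b) Choose $\theta_0\in(\frac12,1)$ with $c^2\theta_0<1$. Both $0$ and $\eta$ lie in the spectrum of $W$, and $0$ is not an eigenvalue. Placing half of the spectral mass near each of these points gives a variance as close to $\eta^2/4$ as we wish. So there is a unit vector $g\in H'$ such that

$$D(g)>\theta_0(1-\theta_0)\eta^2,\qquad E_{\lambda_0}g=0\ \text{ for some }\lambda_0>0.$$

Put $x^*=ZW^{-1}g$. Then $f=g$, and the method has every order at $x^*$ by Theorem 2(a).

Let $\lambda=\varepsilon^2<\lambda_0$, and choose $\xi$ of norm $\varepsilon$ in the range of $E_\lambda$. Then $r_0=g+\xi$. For small $\varepsilon$, Lemma 2 and the continuity of $D$ give

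$$D(r_k)\ge D(r_0)>\theta_0(1-\theta_0)\eta^2+\lambda^2\qquad\text{for all }k. \tag{25}$$

Let $\theta=\|E_\lambda r_k\|^2/\|r_k\|^2$. If $\theta\ge\theta_0$, then taking $s=(1-\theta)\eta$ in the definition of $D$ gives

$$D(r_k)\le\theta(1-\theta)^2\eta^2+\lambda^2+(1-\theta)\theta^2\eta^2=\theta(1-\theta)\eta^2+\lambda^2,$$

which contradicts (25). Hence $\theta<\theta_0$, and (20) implies $\|E_\lambda r_k\|\le c\sqrt{\theta_0}\,\varepsilon$. Since $WE_\lambda v_k=\xi-E_\lambda r_k$ and $E_\lambda v^*=0$, every iterate satisfying (20) has

$$\|x^*-x_k\|\ge\|E_\lambda v_k\|\ge\frac{(1-c\sqrt{\theta_0})\,\varepsilon}{\lambda}=\frac{1-c\sqrt{\theta_0}}{\varepsilon}.\qquad∎$$

## 5. EXAMPLES

Both examples are treated analytically.

**Example 1:** The first test problem of [1] uses the operator

$$(Ax)(s)=\int_{-1}^1\frac{x(t)\,dt}{1+(s-t)^2}$$

with polynomial $\phi_i$ and the solution $x^*(s)=2|s|$. On $L^2(-1,1)$ this operator is compact, so $\gamma=0$ and (3) does not apply. The Fourier transform of $1/(1+s^2)$ is positive, so (2) holds, and Theorem 1 proves convergence.

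The error, however, is not $O(k^{-\nu})$ for any $\nu>0$. The operator $A$ maps $L^2$ boundedly into every Sobolev space $H^m$. If $g$ has its $A$-spectrum in $(\lambda/2,\lambda]$, then $\|g\|_{H^m}\le C\lambda^{-1}\|g\|$, and interpolation gives $\|g\|_{H^2}\le C\lambda^{-2/m}\|g\|$ for $m\ge2$. Taking $2/m<\nu$ and summing over dyadic intervals shows that $X_\nu(A)\subset H^2$. But $Qx^*$ differs from $2|s|$ by a polynomial, so it is not in $H^2$. Theorem 2(b) excludes every order in $(0,1)$, and hence every positive order.

**Example 2:** The third test problem of [1] is a discrete form of the Green operator $A=(-d^2/ds^2)^{-1}$ on $L^2(0,1)$ with zero boundary values. Its eigenfunctions are $\sin j\pi s$, with eigenvalues $(j\pi)^{-2}$. Take $n=1$ and $\phi_1=1$. The sine series of $\phi_1$ gives

$$\|E^A_\lambda\phi_1\|^2\sim\frac4\pi\sqrt\lambda\qquad(\lambda\to0),$$

so $\phi_1\in X_\mu(A)$ exactly when $\mu\le\frac14$.

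For $x^*=\sin\pi s$, plain steepest descent finds the solution in one step. With the correction, $Qx^*=\sin\pi s-2/\pi$, and (13) and (19) give

$$\|x^*-x_k\|\sim\frac2\pi\Big(\frac2{\pi T_k}\Big)^{1/4}.$$

By (14), the error lies between two positive multiples of $k^{-1/4}$ for large $k$.

Next take $x^*=\sin\pi s-3\sin3\pi s$. Its mean is zero, so $Qx^*=x^*$ lies in every $X_\nu(A)$. The function $y=A^{-1}x^*$ has nonzero mean, so the largest order at $y$ is $\frac14$. By Theorem 2(c), the largest order at $x^*$ is $\frac54$. Thus the range of $\nu$ in Theorem 2(b) cannot be extended beyond $\mu+1$.

## 6. CONCLUSION

For a bounded selfadjoint positive operator and a solvable equation, the corrected gradient method converges without a positive lower spectral bound. Orders below one are decided by the smoothness of $Qx^*$ alone. A rough correction subspace can slow the method severely, and applying a sufficiently high power of $A$ to the subspace restores any prescribed order of plain steepest descent without increasing $\eta$. For inexact data and $\gamma=0$, the critical constant in the stopping rule (20) is $\sqrt2$. The borderline value $c=\sqrt2$ is not decided here.
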